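\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{stassumption}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\nc}{\mathrm{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf A short convergence proof, with a corrected relaxation bound, for asynchronous distributed generalized Nash equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained convergence proof for AD-GENO, the asynchronous algorithm with node variables that Cenedese, Belgioioso, Grammatico and Cao proposed for strongly monotone games with affine coupling constraints. One projection inequality and one telescoping sum show that the mean square errors of the strategies are summable, and almost sure convergence follows. The original theorem cannot be proved as stated: we exhibit a game, with uniform activation and no delays, in which an admissible relaxation parameter gives convergence with probability zero. We prove the theorem with a relaxation bound corrected by one explicit constant, which tends to one as the step sizes decrease. Non-uniform activation is handled by the usual rescaling of the relaxation and, for small step sizes, also without it.
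\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation and literature overview}
When the players of a game share constraints and communicate over a network, it is desirable that they reach a \emph{generalized Nash equilibrium} (GNE) without waiting for one another. Yi and Pavel obtained such an algorithm for equality constraints \cite{YPasync}, by combining a preconditioned forward-backward splitting \cite{YP} with the ARock framework \cite{ARock}. Cenedese, Belgioioso, Grammatico and Cao \cite{CBGC} treated inequality constraints and moved the auxiliary variables from the edges to the nodes. Their main result \cite[Th.~4]{CBGC} asserts that the strategies generated by their algorithm, AD-GENO, converge almost surely to the variational GNE if the relaxation parameter satisfies
\begin{equation}\label{eq:printed}
0<\eta\le\frac{4\beta cNp_{\min}}{4\bar\varphi\sqrt{p_{\min}}+1},\qquad c\in(0,1).
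\end{equation}
Here $N$ is the number of players, $p_{\min}$ the least activation probability, $\bar\varphi$ the delay bound, and $\beta$ is defined in \eqref{eq:beta}. The calculation in their appendix leads to the smaller range
\begin{equation}\label{eq:derived}
0<\eta\le\frac{2\beta cNp_{\min}}{2\bar\varphi\sqrt{p_{\min}}+1},\qquad c\in(0,1).
\end{equation}

The argument in \cite{CBGC} has three layers. First, the forward-backward map is shown to be averaged, using results on maximally monotone operators and on compositions. Second, the convergence theory of ARock is invoked. That theory rests on a special metric on $\bar\varphi+1$ consecutive iterates, a supermartingale convergence theorem, and an analysis of the cluster points of stochastic Fej\'er sequences. Third, an induction over activation times relates the node variables to the edge variables. The journal version \cite{CBGC2}, which concerns a modified algorithm, also relies on ARock. The analysis of the related algorithm in \cite{Li} again uses a metric that absorbs the delays. We know of no shorter route in the literature.

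In this paper, we replace each layer by an elementary step. The theorem concerns the strategies only, and strong monotonicity controls exactly their error. This error term is discarded when one passes to averagedness. If it is kept, a telescoping sum of expectations gives $\sum_k\Ex\|x^k-x^*\|^2<\infty$, which already implies almost sure convergence. The induction reduces to a conservation law.

We do not prove the statement of \cite{CBGC} verbatim, because it is false, even on the range \eqref{eq:derived} (Proposition~\ref{prop:counter}). The ARock bound used there requires orthogonal blocks, and the blocks of the players are not orthogonal in the metric of the preconditioner. Theorem~\ref{th:main} accounts for this through a constant $\kappa$. It covers all the games, graphs, step sizes and delay bounds of \cite{CBGC}. It also restores the factor $1/(Np_i)$ by which ARock rescales the relaxation of player $i$. This factor is omitted in \cite{CBGC} and equals one under uniform activation. Theorem~\ref{th:plain}, a complement that the main proof does not need, dispenses with it when the step sizes are small.

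Several ingredients are known. The preconditioned inclusion behind Lemma~\ref{lem:step} is that of the primal-dual methods in \cite{Condat,Vu,YP}. The constant $\kappa$ appears in \cite[Sec.~1.3]{ARock}. Non-orthogonal blocks are treated through a condition number in \cite[App.~D]{CF}, so the form of the corrected bound is not new; see also \cite{Wu,Latafat}. Regarding a delayed vector as a perturbed iterate comes from \cite{ARock,Mania}, and absorbing the delayed terms after summation is the device of \cite[Lem.~3.5]{FJ}. The Lyapunov function for Theorem~\ref{th:plain} is inspired by the regularized gap function of \cite{Fukushima}.

\subsection{Structure of the paper}
Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the game. Section~\ref{sec:sync} states the only property of the synchronous update that we need. Section~\ref{sec:async} contains the algorithm and the convergence results, Section~\ref{sec:counter} the counterexample, and Section~\ref{sec:concl} the open points. The proofs are in the Appendix.

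\section{NOTATION}\label{sec:not}
\subsection{Basic notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|y\|_Q^2:=\ip{Qy}{y}$ for a symmetric $Q\succ0$. The symbols $\col$, $\mathrm{diag}$ and $\otimes$ denote stacking, block-diagonal matrices and the Kronecker product. The componentwise positive part of $q$ is $q_+$.

\subsection{Operator-theoretic notation}
For a nonempty closed convex set $\mathcal C$, let $\proj_{\mathcal C}$ be the projection and, for $y\in\mathcal C$, let $\nc_{\mathcal C}(y):=\{s\mid\ip{s}{y'-y}\le0\ \forall y'\in\mathcal C\}$ be the normal cone. We use two elementary facts:
\begin{gather}
y=\proj_{\mathcal C}(q)\iff q-y\in\nc_{\mathcal C}(y),\label{eq:proj}\\
s\in\nc_{\mathcal C}(y),\ s'\in\nc_{\mathcal C}(y')\ \Rightarrow\ \ip{s-s'}{y-y'}\ge0.\label{eq:mono}
\end{gather}

\section{Problem Formulation}\label{sec:prob}
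\subsection{Mathematical formulation}
Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\R^{n_i}$ to minimize a cost $f_i(x_i,x_{-i})$ that is convex and continuously differentiable in $x_i$. With $\Omega:=\prod_i\Omega_i$, the profile $x=\col(x_1,\dots,x_N)\in\R^n$ must belong to
\[
X:=\{x\in\Omega\mid Ax\le b\},
\]
where $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\R^m$. The pseudo-gradient is $F(x):=\col(\nabla_{x_1}f_1(x),\dots,\nabla_{x_N}f_N(x))$.

\begin{stassumption}[Constraints]\label{as:sets}
Each $\Omega_i$ is nonempty, compact and convex, and $X$ satisfies Slater's condition.
\end{stassumption}

\begin{stassumption}[Pseudo-gradient]\label{as:F}
There are $\alpha,\ell>0$ such that $\ip{F(x)-F(y)}{x-y}\ge\alpha\|x-y\|^2$ and $\|F(x)-F(y)\|\le\ell\|x-y\|$ for all $x,y\in\R^n$.
\end{stassumption}

\subsection{Variational GNE}
The \emph{variational GNE} (v-GNE) is the point $x^*\in X$ such that $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in X$. It exists and is unique, since $F$ is continuous and strongly monotone and $X$ is nonempty, closed and convex \cite[Th.~2.3.3]{FP}. A solvable convex program that satisfies Slater's condition has a Lagrange multiplier \cite[Sec.~28]{Rock}. Applied to the minimization of $\ip{F(x^*)}{\cdot}$ over $X$, this gives $\lambda^*\in\R^m_{\ge0}$ with
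\begin{equation}\label{eq:kkt}
\begin{split}
-F(x^*)-A^\top\lambda^*&\in\nc_\Omega(x^*),\\
Ax^*-b&\in\nc_{\R^m_{\ge0}}(\lambda^*).
\end{split}
\end{equation}
These two existence statements are the only results that our convergence proofs take from the literature.

\section{Synchronous Distributed GNE Seeking}\label{sec:sync}
\subsection{Communication network}
The players are the nodes of a connected undirected graph with $M$ edges, and $\mathcal N_i$ is the set of neighbors of $i$. Each edge is given an orientation $l=(i,j)$. Let $E\in\R^{mM\times mN}$ be the incidence matrix acting on $\lambda=\col(\lambda_1,\dots,\lambda_N)$ by $(E\lambda)_l=\lambda_i-\lambda_j$. Then $(E^\top E\lambda)_i=\sum_{j\in\mathcal N_i}(\lambda_i-\lambda_j)$.

By connectedness, the range of $E^\top$ consists of the vectors whose $N$ blocks sum to zero. We can therefore fix $\sigma^*\in\R^{mM}$ such that, for all $i$,
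\begin{equation}\label{eq:sigmastar}
A_ix_i^*-b_i-(E^\top\sigma^*)_i=\tfrac1N(Ax^*-b).
\end{equation}
We set $\varpi^*:=\col(x^*,\sigma^*,\mathbf 1_N\otimes\lambda^*)$.

\subsection{The forward-backward update}
Let $\Lambda:=\mathrm{diag}(A_1,\dots,A_N)$ and $\bar b:=\col(b_1,\dots,b_N)$. Given step sizes $\tau_i,\varepsilon_i,\delta>0$, let $\tau$ and $\varepsilon$ be block diagonal with blocks $\tau_iI_{n_i}$ and $\varepsilon_iI_m$. The update of \cite{CBGC} maps $\varpi=\col(x,\sigma,\lambda)$ to $\tilde\varpi=\col(\tilde x,\tilde\sigma,\tilde\lambda)$, where
\begin{equation}\label{eq:T}
\begin{split}
\tilde x&=\proj_\Omega\big(x-\tau(F(x)+\Lambda^\top\lambda)\big),\\
\tilde\sigma&=\sigma+\delta E\lambda,\\
\tilde\lambda&=\big(\lambda+\varepsilon(\Lambda(2\tilde x-x)-\bar b-E^\top(2\tilde\sigma-\sigma))\big)_+.
\end{split}
\end{equation}
We denote its displacement by $v(\varpi):=\tilde\varpi-\varpi$.

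\begin{stassumption}[Step sizes]\label{as:steps}
For some $\vartheta>\frac{\ell^2}{4\alpha}$,
\[
\Phi:=\begin{bmatrix}\tau^{-1}&0&-\Lambda^\top\\0&\delta^{-1}I&E\\-\Lambda&E^\top&\varepsilon^{-1}\end{bmatrix}\succeq\vartheta I .
\]
\end{stassumption}
This is weaker than the condition in \cite{CBGC}, where $\vartheta>\frac{\ell^2}{2\alpha}$. We define
\begin{equation}\label{eq:beta}
\beta:=1-\frac{\ell^2}{4\alpha\vartheta}\in(0,1).
\end{equation}

\begin{lemma}\label{lem:step}
For every $\varpi$, the vectors $v=v(\varpi)$, $e:=\varpi-\varpi^*$ and $e_x:=x-x^*$ satisfy
\[
\ip{\Phi e}{v}\le-\|v\|_\Phi^2-\alpha\|e_x\|^2+\ell\|e_x\|\|v\|.
\]
\end{lemma}

\section{Asynchronous Distributed Algorithm}\label{sec:async}
\subsection{Activation and delays}
The block of player $i$ consists of $x_i$, $\lambda_i$ and the variables $\sigma_l$ of the edges $l=(i,j)$ that leave $i$. Let $\Upsilon_i$ be the coordinate projection onto this block, so that $\sum_i\Upsilon_i=I$. The initial point $\varpi^0$ is deterministic. At iteration $k$, one player $i^k$ updates its block using the delayed vector
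\[
\hat\varpi^k:=\textstyle\sum_j\Upsilon_j\varpi^{k-\varphi_j^k}.
\]

\begin{stassumption}[Activation and delays]\label{as:delay}
The delays $\varphi_j^k$ and their bound $\bar\varphi$ are integers, with $0\le\varphi_j^k\le\min\{k,\bar\varphi\}$. Let $\mathcal F_k$ be generated by $i^0,\dots,i^{k-1}$ and by the delays of iterations $0,\dots,k$. Then $\mathbb P[i^k=i\mid\mathcal F_k]=p_i>0$.
\end{stassumption}

This is the ARock model, which \cite{CBGC} adopts. The independence of $i^k$ from $\hat\varpi^k$ is implicit in \cite{CBGC}, where it is required by the lemmas quoted from \cite{ARock}. We write $p_{\min}$ and $p_{\max}$ for the least and the greatest $p_i$.

The next lemma is the whole probabilistic part of the proof. For the main theorem, we only need it with $Q=\Phi$, $V=\frac12\|\varpi-\varpi^*\|_\Phi^2$ and $u=v$.

\begin{lemma}\label{lem:sum}
Let $Q\succ0$ and $a,\gamma,\rho,h>0$. Suppose that a differentiable function $V\ge0$ and a map $u$ satisfy, for all $\varpi,\varpi',y$,
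\begin{align}
&\ip{\nabla V(\varpi)-\nabla V(\varpi')}{y}\le\|\varpi-\varpi'\|_Q\|y\|_Q,\label{eq:H1}\\
&\ip{\nabla V(\varpi)}{u(\varpi)}\le-a\|u(\varpi)\|_Q^2-\gamma\|x-x^*\|^2,\label{eq:H2}\\
&\textstyle\sum_ip_i^{-1}\|\Upsilon_iy\|_Q^2\le\rho^2\|y\|_Q^2.\label{eq:H3}
\end{align}
If $h(\rho^2+2\bar\varphi\rho)<2a$, then the iteration
\begin{equation}\label{eq:generic}
\varpi^{k+1}=\varpi^k+\frac{h}{p_{i^k}}\Upsilon_{i^k}u(\hat\varpi^k)
\end{equation}
satisfies $\sum_k\Ex\|x^k-x^*\|^2<\infty$, and $x^k\to x^*$ almost surely.
\end{lemma}

\subsection{The algorithm with node variables (AD-GENO)}
Algorithm~\ref{alg} stores no edge variables. Besides $x_i$ and $\lambda_i$, player $i$ has a register $z_i\in\R^m$ and a mailbox $\mu_i\in\R^m$, and it uses a relaxation $\eta_i>0$.

Every writing is an addition, and a delay means that some additions have not yet taken effect. As in \cite{CBGC}, everything written by one player shares the same delay. Thus the values read at iteration $k$ reflect exactly those updates of player $j$ whose index is less than $k-\varphi_j^k$. The vectors $x^k$ and $\lambda^k$ include all the updates of index less than $k$.

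\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input:} $x^0\in\R^n$, $\lambda^0\in\R^{mN}$, and $z_i=\mu_i=0$ for all $i$.\;
\textbf{Iteration $k$:} player $i=i^k$ is active.\;
\textbf{Reading:} get the needed entries of $\hat x^k$, $\hat\lambda^k$, and set $z_i\leftarrow z_i+\mu_i$, $\mu_i\leftarrow0$.\;
\textbf{Update:}\;
$\tilde x_i=\proj_{\Omega_i}\big(\hat x_i^k-\tau_i(\nabla_{x_i}f_i(\hat x^k)+A_i^\top\hat\lambda_i^k)\big)$\;
$w_i=z_i+2\delta\sum_{j\in\mathcal N_i}(\hat\lambda_i^k-\hat\lambda_j^k)$\;
$\tilde\lambda_i=\big(\hat\lambda_i^k+\varepsilon_i(A_i(2\tilde x_i-\hat x_i^k)-b_i-w_i)\big)_+$\;
\textbf{Writing:}\;
$x_i\leftarrow x_i+\eta_i(\tilde x_i-\hat x_i^k)$, \ $\lambda_i\leftarrow\lambda_i+\eta_i(\tilde\lambda_i-\hat\lambda_i^k)$\;
for each outgoing edge $l=(i,j)$, with $s_l^k:=\eta_i\delta(\hat\lambda_i^k-\hat\lambda_j^k)$:\;
\quad $z_i\leftarrow z_i+s_l^k$, \ $\mu_j\leftarrow\mu_j-s_l^k$\;
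\caption{AD-GENO}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:node}
The sequences $x^k$, $\lambda^k$ of Algorithm~\ref{alg} are components of the solution, with $\sigma^0=0$, of
\begin{equation}\label{eq:rec}
\varpi^{k+1}=\varpi^k+\eta_{i^k}\Upsilon_{i^k}v(\hat\varpi^k).
\end{equation}
\end{lemma}

\begin{remark}\label{rem:listing}
With $\eta_i=\eta$, \eqref{eq:rec} is the recursion of \cite[Sec.~V-A]{CBGC}, to which the proof in \cite{CBGC} reduces AD-GENO. Our mailbox absorbs the factor $\eta\delta$. Where the printed listing \cite[Alg.~3]{CBGC} departs from this recursion, we follow the recursion. That listing adds the increments to the delayed values instead of the current ones. It also writes to the mailboxes of all the neighbors, which breaks the identity \eqref{eq:invariant} on which the proof in \cite{CBGC} relies. Our counterexample applies to both versions.
\end{remark}

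Let $\kappa\ge1$ be the least constant such that
\[
\textstyle\sum_i\|\Upsilon_iy\|_\Phi^2\le\kappa\|y\|_\Phi^2\quad\text{for all }y.
\]

\begin{theorem}\label{th:main}
Let $c\in(0,1)$ and $\eta_i=\eta/(Np_i)$, where
\begin{equation}\label{eq:range}
0<\eta\le\frac{2\beta cNp_{\min}}{2\bar\varphi\sqrt{\kappa p_{\min}}+\kappa}.
\end{equation}
Then Algorithm~\ref{alg} satisfies $\sum_k\Ex\|x^k-x^*\|^2<\infty$, and $x^k$ converges almost surely to the v-GNE $x^*$.
\end{theorem}

\begin{remark}
The matrix $\Phi$ couples different players only through the pairs $(\sigma_l,\lambda_j)$ with $l=(i,j)$. If $d$ is the largest in-degree, then
\[
\sum_i\|\Upsilon_i\varpi\|_\Phi^2-\|\varpi\|_\Phi^2=2\!\!\sum_{l=(i,j)}\!\!\ip{\sigma_l}{\lambda_j}\le\sqrt d\,\|\varpi\|^2,
\]
so $\kappa\le1+\sqrt d/\vartheta$. Theorem~\ref{th:main} covers the printed range \eqref{eq:printed} for every $c<1/(2\kappa)$. It covers \eqref{eq:derived} for every $c<1/\kappa$, hence for any prescribed $c<1$ once $\vartheta$ is large.
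\end{remark}

\subsection{A common relaxation under non-uniform activation}
If $p_i=1/N$, all players in Theorem~\ref{th:main} use the same relaxation $\eta$, as in \cite{CBGC}. For other probabilities, a common relaxation is covered by Lemma~\ref{lem:sum} with a different function $V$.

\begin{theorem}\label{th:plain}
For every $c\in(0,1)$ there is $\vartheta_0$, depending only on $c,\alpha,\ell,A,E$ and the $p_i$, with the following property. If $\vartheta\ge\vartheta_0$ and $\eta_i=\eta$ for all $i$, where
\[
0<\eta\le\frac{2c\,p_{\min}/p_{\max}}{2\bar\varphi\sqrt{p_{\min}}+1},
\]
then the conclusions of Theorem~\ref{th:main} hold.
\end{theorem}

\section{Counterexample}\label{sec:counter}
Fix any delay bound $\bar\varphi$ and any $N\ge\max\{2,100\bar\varphi^2\}$. Let $n_i=m=1$ and
\[
f_i=\frac{x_i^2}{200}-x_i,\quad\Omega_i=[-N,1],\quad A_i=1,\quad|b|<1.
\]
Then $\alpha=\ell=\frac1{100}$. The v-GNE $x_i^*=b/N$ is interior to $\Omega$, and $\lambda^*=1-\frac{b}{100N}>0$. The choice $x_i=-N$ is strictly feasible whatever the other players choose in their local sets, so the player-wise Slater condition of \cite{CBGC} holds too.

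The graph is the star with edges $(j,1)$, $j\ge2$. The activation is uniform and all the actual delays are zero. We take
\[
\vartheta=\tfrac1{10},\quad\delta=1,\quad\varepsilon_1=\tfrac{3}{4(N-1)},\quad\eta_i=\eta=\tfrac\pi2,
\]
and we set all the remaining step sizes equal to $r>0$.

\begin{proposition}\label{prop:counter}
For every sufficiently small rational $r>0$, the following hold.
\begin{enumerate}
\item[(i)] The parameters meet all the requirements of \cite[Th.~2, Th.~4]{CBGC}: $\vartheta>\frac{\ell^2}{2\alpha}$, $\Phi\succeq\vartheta I$, $\eta<2\beta$, and \eqref{eq:printed}. They also satisfy \eqref{eq:derived}.
\item[(ii)] For Lebesgue-almost every $(x^0,\lambda^0,\bar b)\in\R^{3N}$ with $|\sum_ib_i|<1$, we have $\mathbb P[x^k\to x^*]=0$. This is true both for Algorithm~\ref{alg} and for the listing \cite[Alg.~3]{CBGC}.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:concl}
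Keeping the strong monotonicity term reduces the convergence of AD-GENO to a telescoping sum. The relaxation range stated in \cite{CBGC} is too large, and \eqref{eq:range} is a valid replacement, which we do not claim to be optimal. Like the original statement, our results concern the strategies and not the multipliers. We leave open whether some common relaxation works under non-uniform activation without a restriction such as $\vartheta\ge\vartheta_0$, and whether the delays may depend on the currently active player.

\appendix
\subsection*{Proof of Lemma~\ref{lem:step}}
Let $\mathcal C:=\Omega\times\R^{mM}\times\R^{mN}_{\ge0}$ and $B(x):=\col(F(x),0,\bar b)$. Define the skew-symmetric matrix $S$ by $S\varpi:=\col(\Lambda^\top\lambda,-E\lambda,E^\top\sigma-\Lambda x)$. Then
\begin{align*}
-\Phi v-S\tilde\varpi-B(x)&\in\nc_{\mathcal C}(\tilde\varpi),\\
-S\varpi^*-B(x^*)&\in\nc_{\mathcal C}(\varpi^*).
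\end{align*}
By \eqref{eq:proj}, the three rows of the first inclusion are the three lines of \eqref{eq:T}. The second inclusion follows from \eqref{eq:kkt} and \eqref{eq:sigmastar}. Apply \eqref{eq:mono}, noting that $\tilde\varpi-\varpi^*=e+v$ and that the term with $S$ vanishes:
\[
\ip{\Phi v+B(x)-B(x^*)}{e+v}\le0.
\]
Expanding this and using Standing Assumption~\ref{as:F} gives the claim. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:sum}}
For each $k$, the vectors $\varpi^k$ and $\hat\varpi^k$ take finitely many values, so all the expectations below are finite. Put $u^k:=u(\hat\varpi^k)$, $g^k:=\varpi^{k+1}-\varpi^k$ and $U_K:=\sum_{k<K}\Ex\|u^k\|_Q^2$. By Standing Assumption~\ref{as:delay} and \eqref{eq:H3},
\begin{equation}\label{eq:moments}
\Ex[g^k\mid\mathcal F_k]=hu^k,\qquad\Ex\|g^k\|_Q^2\le h^2\rho^2\,\Ex\|u^k\|_Q^2.
\end{equation}
Each $g^t$ lies in a single block, so $\varpi^k-\hat\varpi^k$ is the sum of some of the increments $g^t$ with $k-\bar\varphi\le t<k$. Each such sum has at most $\bar\varphi$ terms, and each $g^t$ occurs in at most $\bar\varphi$ of them. Hence
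\begin{equation}\label{eq:delay}
\sum_{k<K}\Ex\|\varpi^k-\hat\varpi^k\|_Q^2\le(\bar\varphi h\rho)^2U_K.
\end{equation}
Integrating \eqref{eq:H1} along a segment gives
\[
V(\varpi^{k+1})\le V(\varpi^k)+\ip{\nabla V(\varpi^k)}{g^k}+\tfrac12\|g^k\|_Q^2.
\]
By \eqref{eq:moments}, the inner product has the same expectation as $h\ip{\nabla V(\varpi^k)}{u^k}$. By \eqref{eq:H1}, and \eqref{eq:H2} at $\hat\varpi^k$,
\begin{multline*}
\ip{\nabla V(\varpi^k)}{u^k}\le-a\|u^k\|_Q^2-\gamma\|\hat x^k-x^*\|^2\\
+\|\varpi^k-\hat\varpi^k\|_Q\|u^k\|_Q.
\end{multline*}
Take expectations and sum over $k<K$. By Cauchy--Schwarz and \eqref{eq:delay}, the last terms add up to at most $\bar\varphi h\rho U_K$. Since $V\ge0$, we obtain
\[
\Big(a-\bar\varphi h\rho-\frac{h\rho^2}2\Big)U_K+\gamma\sum_{k<K}\Ex\|\hat x^k-x^*\|^2\le\frac{V(\varpi^0)}h.
\]
The bracket is positive, so both sums are bounded in $K$. Together with \eqref{eq:delay}, this yields $\Ex\sum_k\|x^k-x^*\|^2<\infty$. The series is therefore almost surely finite, and its terms tend to zero. \hfill$\blacksquare$

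\subsection*{Proof of Lemma~\ref{lem:node}}
Let $\sigma_l^k$ be the sum of the transfers $s_l^t$ made along the edge $l$ at iterations $t<k$. This sequence obeys the $\sigma$-rows of \eqref{eq:rec}, and the transfers that have taken effect at iteration $k$ add up to $\hat\sigma_l^k$. Reading leaves $z_i+\mu_i$ unchanged. A transfer is added to this sum at the tail of its edge and subtracted from it at the head. Hence, at iteration $k$,
\begin{equation}\label{eq:invariant}
z_i+\mu_i=(E^\top\hat\sigma^k)_i.
\end{equation}
The active player thus computes $w_i=(E^\top(\hat\sigma^k+2\delta E\hat\lambda^k))_i$, and its $\tilde x_i,\tilde\lambda_i$ are those of \eqref{eq:T} at $\hat\varpi^k$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:main}}
By Lemma~\ref{lem:node}, the algorithm is \eqref{eq:generic} with $u=v$ and $h=\eta/N$. Take $Q=\Phi$, $V=\frac12\|\varpi-\varpi^*\|_\Phi^2$ and $\rho^2=\kappa/p_{\min}$, so that \eqref{eq:H1} and \eqref{eq:H3} hold. Fix $a\in(c\beta,\beta)$. Young's inequality, $\Phi\succeq\vartheta I$ and \eqref{eq:beta} give
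\[
\ell\|e_x\|\|v\|\le(1-a)\|v\|_\Phi^2+\alpha\,\frac{1-\beta}{1-a}\,\|e_x\|^2.
\]
Lemma~\ref{lem:step} then yields \eqref{eq:H2} with $\gamma=\alpha\frac{\beta-a}{1-a}>0$. Finally, \eqref{eq:range} says that $h(\rho^2+2\bar\varphi\rho)\le2c\beta<2a$, so Lemma~\ref{lem:sum} applies. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{th:plain}}
Let $\bar p_i:=p_i/p_{\max}$ and $P:=\sum_i\bar p_i\Upsilon_i$. Then \eqref{eq:rec} is \eqref{eq:generic} with $u=Pv$ and $h=\eta p_{\max}$. Let $\Delta\succeq\vartheta I$ be the diagonal part of $\Phi$, and let $Q:=P^{-1}\Delta$. Since $Q$ is diagonal, \eqref{eq:H3} holds with $\rho^2=1/p_{\min}$, and $h(\rho^2+2\bar\varphi\rho)\le2c$.

Assume $\vartheta\ge1$, so that $\varepsilon_i\le1$. Below, $C$ stands for constants that depend only on $\alpha,\ell,A,E$ and the $p_i$. For example, $\|\Phi-\Delta\|\le C$. Subscripts denote components of $e=\varpi-\varpi^*$ and of $v$, and $\sum_l$ runs over the edges that leave $i$. Define
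\begin{align*}
H(q)&:=\tfrac12\|q_+\|^2-\ip{\lambda^*}{q}+\tfrac12\|\lambda^*\|^2,\\
q_i&:=\lambda_i+\varepsilon_i\big(A_ix_i^*-b_i-(E^\top\sigma)_i\big),\\
W_i&:=\frac{\|e_{x_i}\|^2}{2\tau_i}+\sum_l\frac{\|e_{\sigma_l}\|^2}{2\delta}+\frac{H(q_i)}{\varepsilon_i}\\
&\qquad+\ip{e_{\lambda_i}}{(E^\top e_\sigma)_i-A_ie_{x_i}},\\
W&:=\tfrac12\|e\|_\Phi^2+\textstyle\sum_i(\bar p_i^{-1}-1)W_i.
\end{align*}

\emph{Sign and smoothness.} As $\lambda^*\ge0$, we have $H(q)\ge\frac12\|q_+-\lambda^*\|^2$. Thus $W\ge(\vartheta/2-C)\|e\|^2\ge0$ for large $\vartheta$. Since $\nabla H(q)=q_+-\lambda^*$, the gradient of $W$ is continuous and piecewise affine. On each piece, the Hessian of $H$ is diagonal with entries in $\{0,1\}$. The Hessian of $W$ is therefore a diagonal matrix between $\Delta$ and $Q$, plus a matrix of norm at most $C$. As $Q\succeq\vartheta I$, the function $V:=W/(1+C/\vartheta)$ satisfies \eqref{eq:H1}.

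\emph{Descent.} Put $\nu_i:=(q_i)_+-\lambda_i$, so that $\nabla H(q_i)=e_{\lambda_i}+\nu_i$. Differentiating, and using $Ee_\lambda=\delta^{-1}v_\sigma$, we find
\begin{multline*}
\ip{\nabla W_i}{u}=\bar p_i\Big[\ip{\Phi e}{\Upsilon_iv}-\sum_l\frac{\|v_{\sigma_l}\|^2}\delta+\frac{\ip{\nu_i}{v_{\lambda_i}}}{\varepsilon_i}\Big]\\
-\ip{\nu_i}{(E^\top u_\sigma)_i}.
\end{multline*}
The positive part is nonexpansive, so \eqref{eq:T} gives
\[
\|\nu_i-v_{\lambda_i}\|\le\varepsilon_i\|A_i(e_{x_i}+2v_{x_i})-2(E^\top v_\sigma)_i\|.
\]
With $R:=\|v\|(\|v\|+\|e_x\|)$, it follows that
\begin{align*}
\ip{\nabla W}{u}&\le\ip{\Phi e}{v}+\ip{(I-P)\Delta v}{v}+CR\\
&\le-\ip{P\Delta v}{v}-\alpha\|e_x\|^2+CR\\
&\le-(1-C/\vartheta)\|u\|_Q^2-\tfrac\alpha2\|e_x\|^2.
\end{align*}
The second line uses Lemma~\ref{lem:step} and $\|\Phi-\Delta\|\le C$. The third uses Young's inequality and $\|u\|_Q^2=\ip{P\Delta v}{v}\ge\vartheta p_{\min}\|v\|^2$.

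Thus $V$ satisfies \eqref{eq:H2} with some $\gamma>0$ and $a=(1-C/\vartheta)/(1+C/\vartheta)$. For large $\vartheta$ we have $a>c$, and Lemma~\ref{lem:sum} applies. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:counter}}
(i) We have $\frac{\ell^2}{2\alpha}=\frac1{200}<\vartheta$ and $2\beta=1.95>\eta$. For $c=0.99$, the upper bound in \eqref{eq:derived} is at least $1.95\cdot0.99/1.2>1.6>\eta$, and the one in \eqref{eq:printed} is larger still.

The principal submatrix of $\Phi-\vartheta I$ on $(\sigma,\lambda_1)$ is positive definite, because its $\sigma$-block is $\frac9{10}I$ and the Schur complement is
\[
\tfrac43(N-1)-\tfrac1{10}-\tfrac{10}9(N-1)>0.
\]
The other diagonal entries equal $1/r-\vartheta$, and no off-diagonal entry depends on $r$. Hence $\Phi\succ\vartheta I$ for small $r$.

(ii) We show that the iteration without projections expands volume, whereas a convergent run would eventually follow it with at most linear growth.

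Use the state $\xi:=(x,\lambda,y)\in\R^{3N}$, where $y_i:=b_i+z_i+\mu_i$, so that $\xi^0=(x^0,\lambda^0,\bar b)$. An update of player $i$ is a piecewise affine map $G_i$ of $\xi$ that does not depend on $\bar b$. Each of its finitely many pieces has linear part $I+\eta Z$, with $Z$ a rational matrix. The determinant is a polynomial in $\eta$ with rational coefficients and constant term $1$, and it is nonzero because $\pi$ is transcendental. Preimages of null sets under $G_i$ are therefore null.

Let $\bar G_i$ be the affine map obtained by deleting both projections, and let $J_i$ be its linear part. At $r=0$, a player $j\ge2$ only adds a linear function of $\lambda$ to $y$, so $\det J_j=1$. Player $1$ only changes $\lambda_1$, so
\[
\det J_1=1-2\eta\varepsilon_1\delta(N-1)=1-\tfrac{3\pi}4<-1.
\]
In \cite[Alg.~3]{CBGC}, player $1$ also adds $\eta\delta(\lambda_j-\lambda_1)$ to $y_j$ for $j\ge2$. These $y_j$ do not enter its update, so the determinant is the same, and so is the rest of the proof. By continuity, $\prod_i|\det J_i|>1$ for small $r$.

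By the strong law of large numbers, almost every activation sequence has two properties: each player is active infinitely often, and $|\det(J_{i^k}\cdots J_{i^K})|$ grows exponentially in $k$, for every $K$. Fix such a sequence. Let $Y_K$ be the set of states whose orbit under $\bar G_{i^K},\bar G_{i^{K+1}},\dots$ is $O(k)$. It is empty or an affine subspace. It is not the whole space, since the determinant would then grow at most polynomially. Hence the initial states for which $\xi^K\in Y_K$ for some $K$ form a null set.

Suppose now that $x^k\to x^*$. Along the activation times of player $i$, we have $\tilde x_i-x_i^k=(x_i^{k+1}-x_i^k)/\eta\to0$. Since $x_i^*$ is interior to $\Omega_i$, the first projection is eventually inactive, and then
\[
\tilde x_i-x_i^k=-r\big(\tfrac1{100}x_i^k-1+\lambda_i^k\big).
\]
Thus $\lambda_i^k\to\lambda^*$ along these times. The same holds along all times, because $\lambda_i^k$ keeps its value until the next activation of $i$. It follows that $\tilde\lambda_i=\lambda_i^k+(\lambda_i^{k+1}-\lambda_i^k)/\eta\to\lambda^*>0$, so the second projection is eventually inactive too. The increments of $y$ are bounded, so $\xi^k=O(k)$. Therefore $\xi^K\in Y_K$ for some $K$.

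For almost every activation sequence, convergence thus occurs only on a null set of initial states. Fubini's theorem gives (ii). \hfill$\blacksquare$

\end{document}
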